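# Model Predictive Control for Constrained Switched Linear Systems under Every Stabilizing Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies model predictive control (MPC) of discrete-time switched linear systems with polytopic state and input constraints. The active mode is measured, and future modes are unknown apart from mode-dependent dwell times. A scheme that solves one quadratic program per step, with any prediction horizon, is proposed. It can be made persistently feasible and exponentially stabilizing if and only if some causal controller stabilizes the unconstrained plant under the same dwell times. For a fixed such plant of order $n\ge2$, storing $O(\varepsilon^{-(n-1)/2})$ inequalities yields a domain of attraction containing $1-\varepsilon$ times the maximal safe set. The exponent is optimal for descriptions without auxiliary variables. An exact variant exhausts the largest domain of attraction that any controller can have. The design extends to additive disturbances strictly below a critical size.

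## 1. Introduction

In a switched system, a signal selects at each instant one of finitely many dynamics. When this signal is imposed from outside, the controller often knows only the current mode and a minimum dwell time for each mode. MPC is a natural way to handle state and input constraints here, but its optimization problem must remain feasible after switches that it cannot predict.

Several designs achieve this under sufficient conditions. Zhang et al. (2016) compute dwell times long enough to pass between separately designed controllers, and Hernandez Vicente and Trodden (2019) do so under disturbances. Ong et al. (2016) optimize over all admissible mode sequences in the horizon. Danielson et al. (2019) characterize exactly when the constraints can be enforced, but do not guarantee convergence. Hall and Bridgeman (2021) give sufficient stability criteria.

The closest work is the variable-horizon scheme of Zhao et al. (2026). Suppose the LQR gains satisfy $\|(A_m+B_mK_m)^k\|\le\rho_m\lambda_m^k$. Their Theorem 2 gives asymptotic stability on a computed domain if the dwell times obey $\rho_m\lambda_m^{\tau_m}<1$ and the horizon varies by at most $\tau_m$. This dwell-time condition does not involve the constraints. However, it depends on particular gains, and the domain is not shown to be close to the largest one.

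This paper closes both gaps. Its contributions are as follows.

i) An MPC scheme is given whose dwell-time condition is necessary and sufficient. It converges exponentially at any prescribed rate between the optimal unconstrained rate and one, and the horizon and weights are free. As the offline computation is continued, its domain approaches the maximal safe set geometrically, and the domains of an exact variant exhaust the maximal domain of attraction (Theorem 2).

ii) The price of a nearly maximal domain is determined. For a fixed plant, $O(\varepsilon^{-(n-1)/2})$ facets suffice for relative accuracy $\varepsilon$, and some plants require this many (Theorems 3 and 4). For one fixed plant, no method can test approximate membership in time polynomial in the number of digits, unless P = NP.

iii) The robust design left open by Zhao et al. (2026) is carried out for every disturbance size strictly below the limit imposed by a necessary condition (Theorem 5).

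Several ingredients are known. Set families on a dwell-time graph appear in Athanasopoulos et al. (2017), and the contractive-set iteration is due to Blanchini (1994). Descending through precomputed controllable sets and constraining the first predicted state are used by Angeli et al. (2008) and Gondhalekar et al. (2009). For a single mode, convergence to the maximal safe set is shown by De Santis et al. (2004) and Boccia et al. (2014), and its geometric rate by Liu and Ozay (2022). Lemma 1 is a polytopic, dwell-time counterpart of unconstrained converse theorems of Hu et al. (2017) and Alves Lima et al. (2026).

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its unit ball, $e_i$ are the unit vectors, and $\|x\|_Q^2=x^\top Qx$. Sums of sets are Minkowski sums, and $S\ominus W=\{x:x+W\subseteq S\}$. Polytopes are compact.

Section 2 states the problem. Sections 3 and 4 prove feasibility and stability. Sections 5 and 6 treat complexity and disturbances, Section 7 gives examples, and Section 8 concludes.

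## 2. Problem Formulation

The plant is
$$x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad x_k\in\mathbb X_{\sigma(k)},\quad u_k\in\mathbb U_{\sigma(k)},\tag{1}$$
where $x_k\in\mathbb R^n$ and $\sigma(k)$ belongs to a finite set $\mathcal M$ of at least two modes. The sets $\mathbb X_m$ and $\mathbb U_m$ are polytopes with the origin in their interiors. Both $x_k$ and $\sigma(k)$ are known at time $k$.

**Definition 1.** Given positive integers $\tau_m$, a switching signal is *admissible* if each visit to mode $m$, including an initial one, lasts at least $\tau_m$ steps.

Let $k_s$ be the start of the current visit, and define the *node*
$$q_k=\big(\sigma(k),\ \min\{k-k_s,\tau_{\sigma(k)}-1\}\big).$$
The node set $\mathcal Q$ has $\sum_m\tau_m$ elements. Each node $(m,\ell)$ has the successor $(m,\min\{\ell+1,\tau_m-1\})$. If $\ell=\tau_m-1$, it also has the successors $(m',0)$ for $m'\ne m$. We write $q\to q'$ when $q'$ is a successor of $q$.

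Admissible signals correspond to infinite paths starting at a node $(m,0)$. Paths from other nodes are allowed as well. The data of the mode of $q$ are written $A_q,B_q,\mathbb X_q,\mathbb U_q$.

A *policy* for $(q_0,x_0)$ assigns an input $u_k$ to each finite path $(q_0,\dots,q_k)$. Every deterministic causal controller, with or without memory, induces a policy. A policy is *safe* if the constraints hold along every path. Define

- the *maximal safe set* $\mathcal C_q$, consisting of all $x_0$ for which $(q,x_0)$ has a safe policy;
- the *maximal domain of attraction* $\mathcal D_q\subseteq\mathcal C_q$, consisting of all $x_0$ for which some safe policy gives $x_k\to0$ along every path.

**Definition 2.** A rate $\gamma\in(0,1]$ is *achievable* if every $(q_0,x_0)\in\mathcal Q\times\mathbb R^n$ has a policy, not necessarily safe, with $\gamma^{-k}x_k\to0$ along every path. The dwell times are *stabilizing* if the rate $1$ is achievable. In that case, $\rho^*$ denotes the infimum of the achievable rates.

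This definition ignores the constraints and requires no uniformity over paths.

The controller uses a rate $\gamma<1$ and polytopes $\mathcal T_q=\Theta_q^0,\Theta_q^1,\dots,\Theta_q^L$, which are constructed in Section 3. Put $\mathcal F_q^L=\bigcup_{j\le L}\Theta_q^j$. For $x_k\in\mathcal F^L_{q_k}$, define the *level* and the gauge
$$j_k=\min\{j:x_k\in\Theta^j_{q_k}\},\qquad \psi_q(x)=\min\{t\ge0:x\in t\mathcal T_q\},$$
and the target set
$$\Lambda_k=\begin{cases}\bigcap_{q_k\to q'}\Theta_{q'}^{j_k-1},&j_k\ge1,\\[3pt] \psi_{q_k}(x_k)\bigcap_{q_k\to q'}\gamma\mathcal T_{q'},&j_k=0.\end{cases}\tag{2}$$
With $m=\sigma(k)$, the MPC problem is
$$\begin{aligned}\min\quad&\|x_{N_k|k}\|_{P_m}^2+\sum_{i=0}^{N_k-1}\big(\|x_{i|k}\|_{Q_m}^2+\|u_{i|k}\|_{R_m}^2\big)\\ \text{s.t.}\quad&x_{0|k}=x_k,\qquad x_{i+1|k}=A_mx_{i|k}+B_mu_{i|k},\\ &x_{i+1|k}\in\mathbb X_m,\quad u_{i|k}\in\mathbb U_m\qquad(0\le i<N_k),\\ &x_{1|k}\in\Lambda_k.\end{aligned}\tag{3}$$
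The first optimal input is applied. The weights are arbitrary positive definite matrices, and the horizons $N_k\ge1$ are arbitrary. Problem (3) is a convex quadratic program that predicts with the current mode only.

## 3. Persistent Feasibility

### 3.1 Switching Feasible Sets

A *family* $S=(S_q)_{q\in\mathcal Q}$ consists of one subset of $\mathbb R^n$ per node. Inclusions, sums and scalings act nodewise. A family is *proper* if its members are polytopes with the origin in their interiors. Define
$$\mathcal P(S)_q=\{x\in\mathbb X_q:\ \exists u\in\mathbb U_q\ \text{with}\ A_qx+B_qu\in S_{q'}\ \text{whenever}\ q\to q'\}.$$
The operator $\mathcal P$ is monotone and maps proper families to proper families. Averaging states and inputs gives, for $\theta\in[0,1]$,
$$\theta\mathcal P(S)+(1-\theta)\mathcal P(S')\subseteq\mathcal P\big(\theta S+(1-\theta)S'\big).\tag{4}$$
The choice $S'=\{0\}$ yields
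$$\theta\mathcal P(S)\subseteq\mathcal P(\theta S).\tag{5}$$

By its definition, $\mathcal C$ is the largest family with $S\subseteq\mathcal P(S)$. Hence $\mathcal P(\mathcal C)=\mathcal C$ and $\mathcal C\subseteq\mathcal P^j(\mathbb X)$ for all $j$. By (4), each $\mathcal C_q$ is convex.

For $\gamma\in(0,1)$, a proper family $\mathcal T$ is *$\gamma$-contractive* if $\mathcal T\subseteq\mathcal P(\gamma\mathcal T)$.

**Lemma 1.** *A rate $\gamma\in(0,1]$ is achievable if and only if a $\gamma'$-contractive family exists for some $\gamma'<\gamma$. Consequently, for stabilizing dwell times, $\rho^*<1$ and a $\gamma$-contractive family exists for every $\gamma\in(\rho^*,1)$.*

**Proof.** Let $\mathcal T$ be $\gamma'$-contractive. By (5), each $x_0\in\mathcal T_{q_0}$ has a policy with $x_k\in(\gamma')^k\mathcal T_{q_k}$. Scaling these policies shows that every $\gamma\in(\gamma',1]$ is achievable.

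Conversely, let $\gamma$ be achievable and put $E=\operatorname{conv}\{\pm e_i\}$. For each node $q_0$ and each vertex $x_0$ of $E$, fix a policy as in Definition 2. End each path at the first $k$ with $\gamma^{-k}x_k\in\frac12E$. Every path ends and the branching is finite, so the resulting trees are finite by König's lemma. Let $H$ bound their depths, and put $\gamma'=2^{-1/H}\gamma$. Then $(\gamma')^{-k}x_k\in E$ at every leaf.

Let $S_q$ be the convex hull of the points $(\gamma')^{-k}x_k$ over all non-leaf tree vertices with $q_k=q$. The roots are among them, so $E\subseteq S_q$. From such a point, the input $(\gamma')^{-k}u_k$ leads to $\gamma'\cdot(\gamma')^{-k-1}x_{k+1}$. For each successor $q'$, the point $(\gamma')^{-k-1}x_{k+1}$ is a generator of $S_{q'}$ or lies in $E$. The next state therefore lies in $\gamma'S_{q'}$.

There are finitely many generators and inputs, so their multiples by a small $t>0$ satisfy the constraints. By convexity, $tS\subseteq\mathcal P(\gamma'tS)$. ∎

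The terminal family is computed by the iteration of Blanchini (1994), run on the graph.

> **Algorithm 1** (terminal family). *Input:* $0<\gamma'<\gamma<1$.
> 1. Set $S^0=\mathbb X$ and $S^{i+1}=\mathcal P(\gamma'S^i)$.
> 2. Stop at the first $i$ with $\gamma'S^i\subseteq\gamma S^{i+1}$, and return $\mathcal T=S^{i+1}$.

**Lemma 2.** *Any output of Algorithm 1 is $\gamma$-contractive. If a family $S$ of neighborhoods of the origin satisfies $S\subseteq\mathcal P(\gamma'S)$, then the algorithm stops and $S\subseteq\mathcal T$.*

**Proof.** The iterates are proper and decreasing. At termination, $\mathcal T=\mathcal P(\gamma'S^i)\subseteq\mathcal P(\gamma\mathcal T)$.

By induction, every iterate contains $S$. The compact convex set $S_q^\infty=\bigcap_iS_q^i$ thus has the origin in its interior, so it lies in the interior of $(\gamma/\gamma')S_q^\infty$. By compactness, $S_q^i$ does too for large $i$. Then $\gamma'S^i\subseteq\gamma S^\infty\subseteq\gamma S^{i+1}$. ∎

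The next algorithm enlarges $\mathcal T$. It allows each predecessor set to be replaced by a slightly smaller, simpler polytope.

> **Algorithm 2** (switching feasible sets). *Input:* a $\gamma$-contractive family $\mathcal T$, a number $\kappa>1$ with $\mathbb X\subseteq\kappa\mathcal T$, a parameter $\mu\in(\gamma,1]$, and $L$.
> 1. Set $\beta=\dfrac{\kappa-\mu}{\kappa-\gamma}\in(0,1)$, $\ \delta_j=\dfrac{(1-\mu)\beta^j}{\kappa}$ and $\Theta^0=\mathcal T$.
> 2. For $j=1,\dots,L$, choose polytopes with
> $$(1-\delta_j)\mathcal P(\Theta^{j-1})\subseteq\Theta^j\subseteq\mathcal P(\Theta^{j-1}).\tag{6}$$

We call $\mu=1$ the *exact variant* and $\mu<1$ the *rounded variant*. The following estimate shows that rounding errors do not accumulate.

**Proposition 1.** *For every $j$, one has $\mathcal T\subseteq\mathcal P(\Theta^j)$ and*
$$(1-\beta^j)\,\mathcal P^j(\mathbb X)+\beta^j\mu\mathcal T\ \subseteq\ \Theta^j\ \subseteq\ \mathcal C.\tag{7}$$
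*In particular, $(1-\beta^j)\mathcal C\subseteq\Theta^j$.*

**Proof.** The right inclusion follows from $\mathcal T\subseteq\mathcal C$, $\mathcal P(\mathcal C)=\mathcal C$ and (6).

Write $X^j=\mathcal P^j(\mathbb X)$, so that $\mathcal T\subseteq X^j\subseteq\kappa\mathcal T$. The left inclusion is clear for $j=0$. Assume it for $j$, and put $b=\beta^j$ and $b'=\beta^{j+1}$. Since $(1-\beta)\kappa+\beta\gamma=\mu$,
$$\begin{aligned}(1-b')X^j+b'\gamma\mathcal T&\subseteq(1-b)X^j+\big((b-b')\kappa+b'\gamma\big)\mathcal T\\&=(1-b)X^j+b\mu\mathcal T\subseteq\Theta^j.\end{aligned}$$
Apply $\mathcal P$, and use (4) and contractivity:
$$Y:=(1-b')X^{j+1}+b'\mathcal T\subseteq\mathcal P(\Theta^j).$$
As $\mathcal T\subseteq Y$, this gives $\mathcal T\subseteq\mathcal P(\Theta^j)$.

Now let $\delta=\delta_{j+1}$, so that $\delta\kappa=(1-\mu)b'$. Then
$$\delta(1-b')\kappa+b'\mu=(1-\delta\kappa)b'\le(1-\delta)b'.$$
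Therefore
$$\begin{aligned}(1-b')X^{j+1}+b'\mu\mathcal T&\subseteq(1-\delta)(1-b')X^{j+1}+\big(\delta(1-b')\kappa+b'\mu\big)\mathcal T\\&\subseteq(1-\delta)Y\subseteq\Theta^{j+1},\end{aligned}$$
which completes the induction. ∎

**Remark 1.** For $\mu=1$, the ratio $\beta$ is the one obtained by Liu and Ozay (2022, Theorem 5) for a single mode and a contractive scaled copy of the maximal set. Proposition 1 covers switching, any contractive family, and inexact predecessors. Its constants are known before Algorithm 2 is run.

### 3.2 Persistent Feasibility

**Theorem 1.** *Let the sets be generated by Algorithm 2, and let $x_0\in\mathcal F^L_{q_0}$. Along every path, problem (3) is feasible at all times and the constraints in (1) hold. Moreover,*
$$j_{k+1}\le\max\{j_k-1,0\},\qquad \psi_{q_{k+1}}(x_{k+1})\le\gamma\psi_{q_k}(x_k)\ \text{ if }j_k=0.\tag{8}$$

**Proof.** Suppose $x_k\in\mathcal F^L_{q_k}\subseteq\mathbb X_{q_k}$. Some input in $\mathbb U_{q_k}$ steers $x_k$ into $\Lambda_k$. This follows from (6) if $j_k\ge1$, and from contractivity and (5) if $j_k=0$.

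Let $q'$ be the successor of $q_k$ with the same mode. By (7), $\Lambda_k\subseteq\mathcal C_{q'}$. A safe policy, evaluated along the path without switches, then supplies the remaining $N_k-1$ inputs. Hence (3) is feasible.

Every feasible solution gives $x_{k+1}\in\Lambda_k$. By (2), this implies (8) and $x_{k+1}\in\mathcal F^L_{q_{k+1}}$, whichever successor occurs. The claim follows by induction. ∎

## 4. Stability

Given $\mathcal T$, fix positive radii with $\underline r\,\mathbb B\subseteq\mathcal T_q\subseteq\mathbb X_q\subseteq\bar r\,\mathbb B$ for all $q$.

**Theorem 2.** *For system (1), the following are equivalent:*

*(a) the dwell times are stabilizing;*

*(b) $\mathcal D_{(m,0)}$ is a neighborhood of the origin for every $m$;*

*(c) Algorithm 1 stops for some $\gamma'<\gamma<1$.*

*If they hold, Algorithm 1 stops whenever $\rho^*<\gamma'<\gamma<1$. With its output and Algorithm 2, the controller (3) has the following properties for all weights and horizons.*

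*(i) For $x_0\in\mathcal F^L_{q_0}$, it is persistently feasible, and along every path*
$$\|x_k\|\le(\bar r/\underline r)\,\gamma^{\,k-j_0}\|x_0\|,\qquad\text{where } j_0\le L.\tag{9}$$

*(ii) If $\varepsilon\in(0,1)$ and $L\ge\ln\varepsilon/\ln\beta$, then*
$$(1-\varepsilon)\mathcal C\subseteq\mathcal F^L\subseteq\mathcal D\subseteq\mathcal C.$$

*(iii) In the exact variant, $\bigcup_L\mathcal F^L=\mathcal D$, and every polytope in $\mathcal D_q$ lies in $\mathcal F_q^L$ for some finite $L$. Moreover, no safe policy reaches $\mathcal T$ along all paths in fewer than $j_0$ steps.*

**Proof.** We first prove (i)–(iii) for any $\gamma$-contractive $\mathcal T$.

*Stability.* Feasibility is Theorem 1. If $j_0=0$, then (9) follows from (8) and $\|x\|/\bar r\le\psi_q(x)\le\|x\|/\underline r$. If $j_0\ge1$, then $\|x_0\|>\underline r$. By (8), the level is zero at time $j_0$, so $\|x_k\|\le\bar r\gamma^{k-j_0}$ for $k\ge j_0$. The same bound holds for $k<j_0$ because $\|x_k\|\le\bar r$. This proves (i).

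*Domain.* Part (i) gives $\mathcal F^L\subseteq\mathcal D$. Together with Proposition 1, this proves (ii).

In the exact variant, the sets $\Theta^j=\mathcal P^j(\mathcal T)$ increase with $j$. Suppose a safe policy achieves $x_k\in\mathcal T_{q_k}$ at some $k\le H$ on every path. End each path at the first such time. Backward induction on the resulting tree gives $x_k\in\Theta^{H-k}_{q_k}$ at each of its vertices. Hence $j_0\le H$, which is the last claim of (iii).

If $x_0\in\mathcal D_{q_0}$, a safe convergent policy reaches $\mathcal T$ on every path, and König's lemma provides such an $H$. Thus $\mathcal D=\bigcup_j\Theta^j$. The finitely many vertices of a polytope in $\mathcal D_q$ lie in a common $\Theta_q^L$, which is convex. This proves (iii).

*Equivalence.* Under (a), Lemmas 1 and 2 show that Algorithm 1 stops whenever $\rho^*<\gamma'<\gamma<1$, so (c) holds. Under (c), part (i) gives $\mathcal T\subseteq\mathcal D$, so (b) holds.

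Assume (b). By scaling, every state has a convergent, possibly unsafe, policy at each node $(m,0)$. From a node $(m,\ell)$, apply the inputs that this policy generates along the constant signal $m$. If a switch to $m'$ occurs, continue with a convergent policy for $(m',0)$ and the current state. Every path then converges, so (a) holds. ∎

**Remark 2.** The condition $\rho_m\lambda_m^{\tau_m}<1$ implies (a), by Lemma 2 of Zhao et al. (2026). Section 7 shows that it can require arbitrarily longer dwell times than (a). By (iii), a finite $L$ covers any domain of attraction that is a finite union of polytopes, which is the form of theirs. The set $\mathcal C$ is the limit for any safe controller, including that of Danielson et al. (2019). By (ii), exponential convergence can be added while giving up an arbitrarily thin boundary layer of it.

**Remark 3.** The value $\rho^*$ need not be known. One may interleave runs of Algorithm 1 with $(\gamma',\gamma)=(1-2/p,1-1/p)$ for $p=3,4,\dots$. Some run stops exactly when (a) holds. This procedure does not certify the failure of (a), and no bound on its running time is claimed.

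## 5. Complexity of Switched MPC

### 5.1 Rounded Switching Feasible Sets

Exact predecessors can have very many facets. The rounded variant controls their number through the following theorem of Dudley (1974). For a compact convex set $K\subseteq\bar r\mathbb B$ in $\mathbb R^n$ and $0<\eta\le\bar r$, there is a polytope $K'$ with $K\subseteq K'\subseteq K+\eta\mathbb B$ and at most $c_n(\bar r/\eta)^{(n-1)/2}$ facets. Here $c_n$ depends only on $n$.

**Theorem 3.** *Let $n\ge2$, let $\mathcal T$ be $\gamma$-contractive, and let $\gamma<\mu<1$. For $\varepsilon\in(0,1)$ and $L=\lceil\ln\varepsilon/\ln\beta\rceil$, the families $\Theta^1,\dots,\Theta^L$ can be chosen with at most*
$$c\,|\mathcal Q|\,\varepsilon^{-(n-1)/2}$$
*facets in total. The constant $c$ depends only on $n$, $\bar r/\underline r$, $\kappa$, $\gamma$ and $\mu$.*

**Proof.** Let $K=\mathcal P(\Theta^{j-1})_q$. By Proposition 1, $\underline r\mathbb B\subseteq K\subseteq\bar r\mathbb B$. Dudley's theorem with $\eta=\underline r\delta_j$ gives $K\subseteq K'\subseteq(1+\delta_j)K$. The polytope $\Theta_q^j=K'/(1+\delta_j)$ satisfies (6), and its number of facets is at most
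$$c_n\left(\frac{\bar r\kappa}{\underline r(1-\mu)\beta^j}\right)^{(n-1)/2}.$$
Sum this geometric sequence over $j\le L$, sum over $q$, and use $\beta^L>\beta\varepsilon$. ∎

Dudley's facets are obtained by projecting the points of a spherical net onto $K$. Here each projection is a quadratic program in $(x,u)$, so the rounded Algorithm 2 needs no elimination of variables.

### 5.2 Lower Bounds

The logarithmic number of levels is needed already for scalar plants (compare Example 1 of Liu and Ozay, 2022). Take $\mu=1$ and let all modes be
$$x^+=x/\beta+u,\qquad|x|\le\kappa,\qquad|u|\le(1/\beta-1)\kappa.$$
Then $\mathcal T_q=[-1,1]$ is $\gamma$-contractive and $\mathcal C_q=[-\kappa,\kappa]$. The interval $\Theta_q^j$ has radius $\kappa-\beta^j(\kappa-1)$, so the left inclusion in (7) is an equality.

The size of the sets is limited as follows.

**Theorem 4.** *(i) For every $n\ge2$ and $\tau\ge1$, there is a plant (1) with $2^{n-1}$ modes, stabilizing dwell times $\tau_m=\tau$, and a node $q$ with the following property. For $0<\varepsilon\le\frac12$, every polytope $S$ with $(1-\varepsilon)\mathcal C_q\subseteq S\subseteq\mathcal C_q$ has at least $\big(160(n-1)\varepsilon\big)^{-(n-1)/2}$ facets.*

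*(ii) There is a fixed rational single-input plant with $n=35$, four modes, stabilizing dwell times $\tau_m=1$, and a node $q$ with the following property. Unless P = NP, no algorithm running in time polynomial in the binary length of rational $(x,\varepsilon)$ accepts all $x\in(1-\varepsilon)\mathcal C_q$ and rejects all $x\notin\mathcal C_q$.*

The proof is given in the Appendix.

**Remark 4.** Part (i) shows that the exponent in Theorem 3 is optimal. Part (ii) also applies to formulations with auxiliary variables. Unless P = NP, one cannot generate, in time polynomial in $\ln(1/\varepsilon)$, a linearly constrained and persistently feasible MPC problem covering $(1-\varepsilon)\mathcal C_q$ for this plant. Without switching, a horizon of order $\ln(1/\varepsilon)$ suffices. Villanueva and Houska (2026) prove hardness of verifying control invariance when the plant is part of the input, whereas here the plant is fixed.

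## 6. Robust Switched MPC

Add a disturbance $w_k\in\mathbb W$ to the dynamics in (1), where $\mathbb W$ is a polytope containing the origin. Put $\mathcal P_{\mathbb W}(S)=\mathcal P(S\ominus\mathbb W)$, and let $\mathcal C^{\mathbb W}$ be the largest family with $S\subseteq\mathcal P_{\mathbb W}(S)$. It consists of the states from which the constraints can be enforced for all paths and disturbances.

Call $\mathbb W$ *tolerable* if $\mathbb W\subseteq\mathcal C_q^{\mathbb W}$ for all $q$. This is necessary for any controller that, started at the origin in any mode, is robustly safe and keeps the state at zero while undisturbed. Indeed, a first disturbance can place the state at any $w\in\mathbb W$ on arrival at any node. The next theorem shows that an arbitrarily small margin makes the condition sufficient.

**Theorem 5.** *Let the dwell times be stabilizing, and let $\omega\mathbb W$ be tolerable for some $\omega>1$. Run Algorithms 1 and 2 with $\mathcal P_{\mathbb W}$. In (2), replace $\Theta_{q'}^{j_k-1}$ and $\gamma\mathcal T_{q'}$ by $\Theta_{q'}^{j_k-1}\ominus\mathbb W$ and $(\gamma\mathcal T_{q'})\ominus\mathbb W$.*

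*There is $\gamma_0<1$ such that Algorithm 1 stops whenever $\gamma_0\le\gamma'<\gamma<1$. Then $\mathcal F^L\supseteq(1-\beta^L)\mathcal C^{\mathbb W}$, and Theorem 3 remains valid. For $x_0\in\mathcal F^L_{q_0}$, problem (3) is persistently feasible, the constraints hold, and*
$$\|x_k\|\le\frac{\bar r}{\underline r}\Big(\gamma^{k-j_0}\|x_0\|+\frac{1}{1-\gamma}\sup_i\|w_i\|\Big).$$

**Proof.** Averaging now gives
$$\theta\mathcal P_{\mathbb W_1}(S)+(1-\theta)\mathcal P_{\mathbb W_2}(S')\subseteq\mathcal P_{\theta\mathbb W_1+(1-\theta)\mathbb W_2}\big(\theta S+(1-\theta)S'\big).\tag{10}$$
In particular, $\mathcal P_{\mathbb W}$ satisfies (4), and the robust safe sets are convex.

*Sets.* By Lemma 1, the undisturbed plant has a $\lambda$-contractive family $\mathcal T^\circ$ for some $\lambda<1$. With $\theta=1/\omega$, define
$$S=\theta\mathcal C^{\omega\mathbb W}+(1-\theta)\mathcal T^\circ,\qquad S^-=\theta\mathcal C^{\omega\mathbb W}+(1-\theta)\lambda\mathcal T^\circ.$$
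By (10), $S\subseteq\mathcal P_{\mathbb W}(S^-)$. Tolerability gives $\mathbb W\subseteq S_q^-$. The sets $S_q^-$ are bounded, and $S=S^-+(1-\theta)(1-\lambda)\mathcal T^\circ$. Hence each $S_q$ is a convex neighborhood of the origin, and $S^-\subseteq\gamma_0S$ for some $\gamma_0<1$.

For $\gamma'\ge\gamma_0$, the iterates of Algorithm 1 are polytopes containing $S$, so the proof of Lemma 2 applies. It gives $\mathcal T\subseteq\mathcal P_{\mathbb W}(\gamma\mathcal T)$ and $S\subseteq\mathcal T$. In particular, $\mathbb W\subseteq\gamma\mathcal T_q$. The proofs of Proposition 1 and Theorem 3 use only monotonicity, (4) and contractivity, so they carry over.

*Closed loop.* A first input exists by (6) if $j_k\ge1$, and by scaling a contracting input if $j_k=0$. The remaining inputs exist because $\Lambda_k\subseteq\mathcal C_{q'}^{\mathbb W}\subseteq\mathcal C_{q'}$. A positive level decreases for every disturbance.

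At level zero, the convex set $(\gamma\mathcal T_{q'})\ominus\mathbb W$ contains the origin and lies in $\gamma\mathcal T_{q'}$. Thus $\Lambda_k+\mathbb W\subseteq\gamma\mathcal T_{q'}$, so the level stays zero. Subadditivity of the gauge gives
$$\psi_{q_{k+1}}(x_{k+1})\le\gamma\psi_{q_k}(x_k)+\|w_k\|/\underline r.$$
Iterating this inequality, as in the proof of (9), gives the bound. ∎

## 7. Examples

Both comparisons are analytical.

• *The plant of Zhao et al. (2026).* Their example has
$$A_1=\begin{bmatrix}0.1397&-0.9598\\1.4822&0.3995\end{bmatrix},\quad B_1=\begin{bmatrix}0.5\\1\end{bmatrix},\quad A_2=\begin{bmatrix}0.4557&-1.0797\\1.1777&-0.4360\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix},$$
and their design uses $\tau_1=\tau_2=2$. Ignoring the constraints, choose $u_k$ to make the second component of $x_{k+1}$ zero. From time 1 on, the first component is multiplied by $0.1397-0.5\cdot1.4822=-0.6014$ in mode 1 and by $0.4557$ in mode 2. Hence $\rho^*\le0.6014$ already for $\tau_1=\tau_2=1$. Theorem 2 therefore applies to their constrained example under arbitrary switching.

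• *An unbounded gap in dwell time.* Nonlinear feedback is known to outperform linear feedback for time-varying plants (Blanchini and Megretski, 1999). The following plant turns this effect into a dwell-time gap.

Fix an integer $T\ge1$ and $\lambda\in(0,1)$ with $\frac76\lambda^{2T-2}\ge1$. Let the state be $(\xi,y,z)\in\mathbb R^3\times\mathbb R^3\times\mathbb R$, and put $v_i=e_i-\frac13(1,1,1)^\top$. The modes are
$$\begin{aligned}\text{mode }0:&\quad(\xi,y,z)^+=(0,\ \lambda y+\xi,\ u),\\ \text{mode }i\in\{1,2,3\}:&\quad(\xi,y,z)^+=\big(\lambda\xi+\tfrac74(y_i-z)v_i,\ 0,\ 0\big).\end{aligned}$$

The dwell times $\tau_m=1$ are stabilizing. To see this, let $u$ be the mean of the largest and smallest entries of $\lambda y+\xi$. If the signal eventually stays in mode 0, or eventually avoids it, the state decays like $\lambda^k$. Otherwise, each exit from mode 0 produces a state $(cv_i,0,0)$. At the next exit, $y=c'v_i$ and $z=c'/6$ with $|c'|\le|c|$. All entries of $y$ then differ from $z$ by $|c'|/2$. So $|c|$ is multiplied by at most $7/8$ from one exit to the next, and the state converges.

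Now consider any linear gains that depend on the current mode and the time spent in it. Starting from $(\xi,0,0)$, a visit of $T$ steps to mode 0 gives $y=\lambda^{T-1}\xi$ and $z=h^\top\xi$ for a fixed vector $h$. Since $\sum_iv_i=0$, some $i$ has $h^\top v_i\le0$. Then $T$ steps in mode 0 followed by $T$ steps in mode $i$ multiply $(v_i,0,0)$ by
$$\tfrac74\lambda^{T-1}\big(\tfrac23\lambda^{T-1}-h^\top v_i\big)\ge\tfrac76\lambda^{2T-2}\ge1.$$
No such gains stabilize the plant when all $\tau_m\le T$. The theorem of Zhao et al. (2026) thus needs $\max_m\tau_m>T$ for every choice of weights, while Theorem 2 permits arbitrary switching.

## 8. Conclusion

For switched linear systems with polytopic constraints and a measured mode, MPC needs no longer dwell times than the best unconstrained controller. One constraint on the first predicted state gives persistent feasibility and exponential stability on a domain arbitrarily close to the maximal safe set. The stored polytopes have the optimal worst-case size in terms of the accuracy. The constants depend on the plant, and optimality of the closed-loop quadratic cost has not been addressed.

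## References

- Alves Lima, T., Della Rossa, M., and Girard, A. (2026). Feedback stabilization of switched systems: Memory is not needed. arXiv:2605.19709.
- Angeli, D., Casavola, A., Franzè, G., and Mosca, E. (2008). An ellipsoidal off-line MPC scheme for uncertain polytopic discrete-time systems. *Automatica*, 44.
- Athanasopoulos, N., Smpoukis, K., and Jungers, R. M. (2017). Invariance in constrained switching. arXiv:1702.00598.
- Blanchini, F. (1994). Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions. *IEEE Trans. Automat. Control*, 39.
- Blanchini, F. and Megretski, A. (1999). Robust state feedback control of LTV systems: Nonlinear is better than linear. *IEEE Trans. Automat. Control*, 44.
- Boccia, A., Grüne, L., and Worthmann, K. (2014). Stability and feasibility of state constrained MPC without stabilizing terminal constraints. *Systems Control Lett.*, 72.
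- Danielson, C., Bridgeman, L., and Di Cairano, S. (2019). Necessary and sufficient conditions for constraint satisfaction in switched systems using switch-robust control invariant sets. *Int. J. Robust Nonlinear Control*, 29.
- De Santis, E., Di Benedetto, M. D., and Berardi, L. (2004). Computation of maximal safe sets for switching systems. *IEEE Trans. Automat. Control*, 49.
- Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10.
- Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.
- Gondhalekar, R., Imura, J., and Kashima, K. (2009). Controlled invariant feasibility: A general approach to enforcing strong feasibility in MPC applied to move-blocking. *Automatica*, 45.
- Hall, R. A. and Bridgeman, L. J. (2021). Computationally tractable stability criteria for exogenously switched model predictive control. *IEEE Control Syst. Lett.*, 5.
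- Hernandez Vicente, B. A. and Trodden, P. (2019). Switching tube-based MPC: Characterization of minimum dwell-time for feasible and robustly stable switching. *IEEE Trans. Automat. Control*, 64.
- Hu, J., Shen, J., and Lee, D. (2017). Resilient stabilization of switched linear control systems against adversarial switching. *IEEE Trans. Automat. Control*, 62.
- Liu, Z. and Ozay, N. (2022). On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems. arXiv:2207.04726.
- Manders, K. L. and Adleman, L. (1978). NP-complete decision problems for binary quadratics. *J. Comput. System Sci.*, 16.
- Ong, C.-J., Wang, Z., and Dehghan, M. (2016). Model predictive control for switching systems with dwell-time restriction. *IEEE Trans. Automat. Control*, 61.
- Villanueva, M. E. and Houska, B. (2026). Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773.
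- Zhang, L., Zhuang, S., and Braatz, R. D. (2016). Switched model predictive control of switched linear systems: Feasibility, stability and robustness. *Automatica*, 67.
- Zhao, R., Zuo, Z., Shi, Y., Wang, Y., Li, Z., and Chen, G. (2026). Variable-horizon model predictive control for switched systems. arXiv:2609.29100.

## Appendix A. Proof of Theorem 4(i)

The plant is built so that the boundary of its safe set contains a piece of a paraboloid.

*The plant.* Put $d=n-1$, $a=2^{1/\tau}$ and $b=(a^2-1)d+(a-1)^2d/2$. Write $x=(y,z)$ and $u=(v,t)$, both in $\mathbb R^d\times\mathbb R$. For $m\in\{-1,1\}^d$, let
$$y^+=ay+v,\qquad z^+=a^2z+a(a-1)m^\top y+t,$$
$$\mathbb X_m=[-d,d]^n,\qquad\mathbb U_m=\{(v,t):\|v+(a-1)m\|_1\le t+b,\ t\le4d\}.$$
The origin is interior to $\mathbb U_m$ because $(a-1)d<b$. Since $B_m=I$, all dwell times are stabilizing.

Let $\tilde x=(\tilde y,\tilde z)$ be the next state under the input $(-(a-1)m,-b)$. The possible next states are $\tilde x+(\Delta_y,\Delta_z)$ with $\|\Delta_y\|_1\le\Delta_z\le4d+b$. Define
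$$g(x)=z+\tfrac12\|y\|^2-d,\qquad f_s(x)=g(x)-\tfrac12\|y-s\|^2=z+s^\top y-\tfrac12\|s\|^2-d.$$
Substitution gives $\tilde y=m+a(y-m)$ and $g(\tilde x)=a^2g(x)$. With $\tilde s=m+a(s-m)$, it follows that
$$f_{\tilde s}(x^+)=a^2f_s(x)+\Delta_z+\tilde s^\top\Delta_y\ge a^2f_s(x)\qquad\text{if }\|\tilde s\|_\infty\le1.\tag{11}$$

*Outer bound.* Let $q$ be the initial node of mode $(1,\dots,1)$, and let $s\in[0,1]^d$. Update $s\mapsto\tilde s$ at each step. Every $\tau$ steps, choose a mode with $m_is_i\ge0$ for all $i$. This signal is admissible, and $s$ stays in $[-1,1]^d$ because $a^\tau=2$. If $f_s(x_0)>0$, then (11) forces the state to be unbounded. Hence
$$f_s\le0\ \text{ on }\mathcal C_q\qquad\text{for all }s\in[0,1]^d.\tag{12}$$

*Inner bound.* Let $\Gamma=\{x:\|y\|_\infty\le1,\ g(x)=0\}\subseteq\mathbb X_m$. For $x\in\Gamma$, one has $g(\tilde x)=0$ and $\|\tilde y\|_\infty\le3$. Let $y^+$ be the projection of $\tilde y$ onto $[-1,1]^d$, and take $\Delta_z=(\|\tilde y\|^2-\|y^+\|^2)/2$. Since $\zeta-1\le(\zeta^2-1)/2\le4$ for $\zeta\in[1,3]$, we get $\|\Delta_y\|_1\le\Delta_z\le4d$. The input is therefore allowed, and $x^+\in\Gamma$. Thus $\Gamma\subseteq\mathcal C_q$.

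The points of $\Gamma$ above the corners of the cube have $z=d/2$. By convexity,
$$K:=\{x:\|y\|_\infty\le1,\ z\ge d/2,\ g(x)\le0\}\subseteq\mathcal C_q.$$

*Counting facets.* For $s\in[0,\frac12]^d$, put $p_s=(s,\ d-\frac12\|s\|^2+\varepsilon)$. Since $f_s(p_s)=\varepsilon$, (12) shows that $p_s$ violates some facet inequality of $S$.

The midpoint $\bar p=(\bar y,\bar z)$ of $p_s$ and $p_{s'}$ satisfies
$$g(\bar p)=\varepsilon-\tfrac18\|s-s'\|^2,\qquad\|\bar y\|_\infty\le\tfrac12,\qquad\tfrac d2\le\bar z\le\tfrac{3d}2.$$
For $\varepsilon\le\frac12$, one has $(1-\varepsilon)^{-1}\le1+2\varepsilon$ and $(1-\varepsilon)^{-2}\le1+6\varepsilon$. Hence
$$g\big(\bar p/(1-\varepsilon)\big)\le g(\bar p)+3d\varepsilon+\tfrac34d\varepsilon\le5d\varepsilon-\tfrac18\|s-s'\|^2.$$
If $\|s-s'\|^2\ge40d\varepsilon$, then $\bar p\in(1-\varepsilon)K\subseteq S$, so $p_s$ and $p_{s'}$ cannot violate the same facet inequality. A grid of spacing $\sqrt{40d\varepsilon}$ in $[0,\frac12]^d$ has at least $(160d\varepsilon)^{-d/2}$ points, and each needs its own facet. ∎

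## Appendix B. Proof of Theorem 4(ii)

Given positive integers $a,b,c$ in binary, it is NP-complete to decide whether $aX^2+bY=c$ has a solution in positive integers (Manders and Adleman, 1978; Garey and Johnson, 1979, problem AN8).

*The plant.* The state is a real polynomial $p(s)=\sum_\alpha p_\alpha s^\alpha$ of degree at most four in three variables, so $n=35$. Put $[p]=\sum_\alpha|\alpha|\,|p_\alpha|$, where $|\alpha|$ is the degree of the monomial, and let $o=(0,0,1)$. For $m\in\{0,1\}^2$, let $\phi_m(s)=\frac12\big(s+(m_1,m_2,0)\big)$ and
$$p^+=\tfrac32\,p\circ\phi_m+u,\qquad|u|\le\tfrac12,\qquad\mathbb X_m=\{p:|p(o)|\le1,\ [p]\le1\}.$$
Let $q$ be the node of mode $(0,0)$.

Any two values of $p$ on $[0,1]^3$ differ by at most $[p]$. Moreover, $[p]$ is the sum of the coefficient $\ell_1$-norms of the three partial derivatives, and composition with $\phi_m$ does not increase that norm. The chain rule gives $[p^+]\le\frac34[p]$. The unconstrained input that makes $p^+(o)=0$ therefore drives $p$ to zero, so $\tau_m=1$ is stabilizing.

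The images of $o$ under compositions of the maps $\phi_m$ form the set
$$O=\{2^{-k}(X,Y,1):k\ge0,\ X,Y\in\{0,\dots,2^k-1\}\}\subseteq[0,1]^3.$$

*Safe states.* Let $Z=\{p:[p]\le1,\ |p|\le1\text{ on }O\}\subseteq\mathbb X_m$. For $p\in Z$, the values of $\frac32p\circ\phi_m$ on $O$ lie in a subinterval of $[-\frac32,\frac32]$ of length at most $\frac34$. A shift with $|u|\le\frac12$ moves this interval into $[-1,1]$. So the state can be kept in $Z$, and $Z\subseteq\mathcal C_q$.

*Unsafe states.* If $p(\phi_m(s))>1$, then $p^+(s)>1$ in mode $m$ for every allowed input. Suppose $p>1$ at a point $\phi_{m_0}\circ\dots\circ\phi_{m_{k-1}}(o)$ with $m_0=(0,0)$. The signal $m_0,\dots,m_{k-1}$ then forces a value greater than one at $o$. Hence $p\notin\mathcal C_q$ whenever $p>1$ somewhere on $\phi_{(0,0)}(O)$.

*Reduction.* Define
$$G(s)=\big(a(s_1+s_3)^2+b(s_2+s_3)s_3-cs_3^2\big)^2-\tfrac12s_3^4,\qquad p=1-G/[G].$$
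Then $[p]=1$, and $|G|\le[G]$ on $[0,1]^3$ because $G(0)=0$. On $O$,
$$G\big(2^{-k}(X,Y,1)\big)=2^{-4k}\Big(\big(a(X+1)^2+b(Y+1)-c\big)^2-\tfrac12\Big).$$
Put $k_0=\lceil\log_2c\rceil+1$, $\eta=2^{-4k_0-1}/[G]$, $\varepsilon=\eta/4$ and $x=(1-\varepsilon)p$. These data are computable in polynomial time. Also $\eta<1$, because $[G]\ge4a^2$.

If the equation has no positive solution, then $G>0$ on $O$. Hence $p\in Z$ and $x\in(1-\varepsilon)\mathcal C_q$.

If $(X+1,Y+1)$ is a solution, then $X,Y<c\le2^{k_0-1}$. The point $2^{-k_0}(X,Y,1)$ thus lies in $\phi_{(0,0)}(O)$. There $x$ takes the value $(1-\eta/4)(1+\eta)>1$, so $x\notin\mathcal C_q$.

An algorithm as in the statement would therefore decide an NP-complete problem in polynomial time. ∎
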